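\documentclass[prd,nofootinbib,preprint,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\CL}{\mathop{\rm CL}\nolimits}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{propos}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The look-elsewhere effect in compatibility tests of independent data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parameter goodness-of-fit (PG) is the standard measure of tension between neutrino oscillation experiments, but its $\chi^2$-distribution does not apply when a frequency is scanned. We determine what replaces it, uniformly in the unknown signal strengths. For $D$ data sets with Gaussian errors and a scan over $L$ resolved frequencies, the worst-case tail probability is $L^{D-1}\exp(-\bar\chi^2_{\min}/2)$, up to powers of $\ln L$. Each data set contributes a trial factor, and the global fit removes exactly one. This covers the appearance--disappearance relation of the (3+1) model. For free amplitudes we obtain the least favourable limit distribution explicitly. For oscillation signals, a calibration on pseudo-data without signal can reject a correct model with probability tending to one. For shape-only analyses the recalibrated PG is asymptotically minimax among all tests. A bound valid for scans of any length is also given.
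\end{abstract}

\maketitle

\section{Introduction}

A global fit is meaningful only if the experiments entering it agree with each other. In neutrino physics this is checked with the {\it parameter goodness-of-fit} (PG) of Maltoni and Schwetz~\cite{MS}. Its statistic $\bar\chi^2_{\min}$ is the minimum of the total $\chi^2$ minus the minima of the individual data sets. For Gaussian errors and linear predictions it has a $\chi^2$-distribution with $\sum_rP_r-P$ degrees of freedom, where data set $r$ constrains $P_r$ parameters and the global fit has $P$. The tension between appearance and disappearance data in the (3+1) sterile neutrino model is quoted in this way~\cite{Dentler}.

An oscillation signal, however, is far from linear in the frequency. A data set with a weak signal finds its best fit in a noise fluctuation somewhere in the scan. For discovery tests this {\it look-elsewhere effect} is well understood~\cite{Davies,GV,CHS}, since the hypothesis under test is the single point ``no signal''. For the PG the hypothesis contains every signal strength, and the statistic is a difference of several scans. Simulations show that the $\chi^2$-distribution fails~\cite{Hardin}, and a variant of the PG has recently been calibrated on pseudo-data without sterile neutrinos~\cite{Woodward}. The analytic extension in Ref.~\cite{CLMS} stays within the linear approximation. To our knowledge the distribution of the PG under a scan has not been derived, nor have the least favourable true values been identified.

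Here we solve this problem for Gaussian errors and a long scan over resolved frequencies. The main result is that trial factors obey the same counting rule as parameters: $D$ data sets bring $D$ of them, and the global fit removes one, whatever the signal strengths. We also locate the least favourable true values. For two oscillation experiments with free amplitudes they lie where the combined signal is just at the detection threshold. There $\bar\chi^2_{\min}$ is asymptotically $4\sqrt2-3\simeq2.66$ times as large as without a signal.

Sec.~\ref{sec:def} defines the model, and the distribution is derived in Sec.~\ref{sec:dist}. In Sec.~\ref{sec:ex} we treat neutrino oscillations, prove an optimality property, and discuss the limits of validity. Normalisation errors are considered in Sec.~\ref{sec:norm}, and Sec.~\ref{sec:concl} contains the conclusions.

\section{Compatibility tests with a scanned parameter}
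\label{sec:def}

\subsection{The test statistic}

We consider $D\ge2$ independent data sets. Set $r$ consists of $C_r$ independent channels, and $C=\sum_rC_r$. After subtracting the expectation without signal and dividing out the known covariance, channel $c$ observes
\begin{equation}
y_c=a_c\,u_c(\omega)+z_c ,
\end{equation}
where $z_c$ is a standard Gaussian vector. The number of bins is arbitrary, and may be infinite since only differences of $\chi^2$ occur. The frequency $\omega$ lies in a closed interval of length $L$. The amplitudes $a=(a_c)$ lie in a set $\A\subset\R^C$, which encodes exposures, physical bounds and relations between channels. A subscript $r$ selects the components belonging to data set $r$. We take $\A$ and its projections $\A_r$ to be closed, and call the amplitudes {\it free} if $\A=\R^C$.

With $\chi^2_r(a,\omega)=\sum_{c\in r}|y_c-a_cu_c(\omega)|^2$, the PG statistic is
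\begin{equation}
T\equiv\bar\chi^2_{\min}=\min_{a\in\A,\,\omega}\sum_r\chi^2_r-\sum_r\min_{a\in\A,\,\omega}\chi^2_r .
\end{equation}
The true values $(a,\omega_0)$ are unknown, so the quantity to be determined is the worst-case $p$-value
\begin{equation}
p^*(t)=\sup_{a\in\A,\,\omega_0}\Pr(T>t).
\end{equation}

We assume throughout that $u_c$ is twice continuously differentiable, and that $u_c(\omega)$ is linearly independent of $u_c'(\omega)$ and of each $u_c(\omega')$ with $\omega'\ne\omega$. Let $\Pi$ be the projection orthogonal to $u_c(\omega_0)$, and let $h_c(\omega)$ be the unit vector along $\Pi u_c(\omega)/(\omega-\omega_0)$. Then $h_c$ is continuously differentiable, also at $\omega_0$.

\subsection{Long scans}

Our sharp results concern the limit $L\to\infty$ at fixed $C$. The templates and $\A$ may depend on $L$. We use two conditions.

\medskip\noindent
{\bf (S)} Each template is the sum of a flat and an oscillating part,
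\begin{equation}
u_c(\omega)=\sqrt{\gamma_c}\,e_c+v_c(\omega),\qquad |e_c|=1,
\end{equation}
with fixed $\gamma_c\ge0$. For some constants $K_0,\nu>0$ and all $\omega,\omega',\omega_0$,
\begin{gather*}
|v_c'|,\ |h_c'|\le K_0,\qquad
\big||v_c|^2-1\big|+|\ip{e_c}{v_c}|\le K_0L^{-\nu},\\
|\ip{v_c(\omega)}{v_c(\omega')}|\le K_0|\omega-\omega'|^{-\nu}.
\end{gather*}

Up to a constant, $L$ is then the number of distinguishable frequencies. Distant templates have correlation close to $\rho_c=\gamma_c/(1+\gamma_c)$. A $\sin^2$ signal has $\rho_c=2/3$, see Sec.~\ref{sec:osc}. Shape-only analyses and narrow resonances have $\rho_c=0$, and $e_c$ may then be a dummy coordinate.

\medskip\noindent
{\bf (M)} For all $a\in\A$ and $b\in\prod_r\A_r$ there is a continuous path in $\A$ which starts at $a$, keeps each coordinate between $a_c$ and $b_c$, and ends at a point of norm at least $\min_r|b_r|$.

\medskip
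If $\A$ is a product of intervals, the segment from $a$ to $b$ is such a path. The (3+1) model also satisfies (M), see Sec.~\ref{sec:31}.

We write
\[
n=\sqrt{2\ln L}
\]
for the size of the largest noise fluctuation in the scan, and $x_+=\max(x,0)$. The letter $K$ denotes constants which may change from line to line. They, and the orders in probability $O_P$ and $o_P$, are uniform in $\A$, $a$ and $\omega_0$. Statements under (S) are for sufficiently large $L$. The $Z_j$ are independent standard normal variables with tail function $\bar\Phi$, and $\CL(t,k)=\Pr(\chi^2_k>t)$.

\section{The distribution of $\bar\chi^2_{\min}$}
\label{sec:dist}

Let $\mu$ be the true prediction and $m$ the prediction at $(b,\omega)$. The gain of data set $r$ over the truth is
\begin{equation}\label{eq:G}
G_r(b,\omega)=\chi_r^2(a,\omega_0)-\chi^2_r(b,\omega)=2\ip{z_r}{m_r-\mu_r}-|m_r-\mu_r|^2 .
\end{equation}
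With $G=\sum_rG_r$, $\Delta_r=\max G_r\ge0$ and $\Delta=\max G\ge0$, we have
\begin{equation}\label{eq:dec}
T=\sum_r\Delta_r-\Delta .
\end{equation}
Let $S_r(\omega)$ be the norm of the projection of $z_r$ onto the span of the vectors $u_c(\omega_0),h_c(\omega)$ with $c\in r$. This span contains $m_r-\mu_r$, so
\begin{equation}\label{eq:S}
G_r(b,\omega)\le 2S_r(\omega)\,|m_r-\mu_r|-|m_r-\mu_r|^2\le S_r(\omega)^2 .
\end{equation}
The last expression does not involve the amplitudes.

\subsection{A bound for scans of any length}

We begin with a bound which needs neither (S) nor (M). It combines the orthogonalised templates of Knowles, Siegmund and Zhang~\cite{KSZ} with the upcrossing argument of Davies~\cite{Davies}. Define the trial factors
\[
\mathcal N_r=\frac{\Gamma\big((C_r+1)/2\big)}{\sqrt\pi\,\Gamma(C_r/2)}\ \sup_{\omega_0}\int\max_{c\in r}|h_c'(\omega)|\,d\omega .
\]

\begin{propos}\label{p:finite}
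Let $k=C$ for free amplitudes and $k=2C$ otherwise. For all $t\ge0$,
\begin{equation}\label{eq:finite}
p^*(t)\le\sum_{B\subseteq\{1,\dots,D\}}\CL(t,k+|B|)\prod_{r\in B}\mathcal N_r .
\end{equation}
\end{propos}

Put $H_c(\omega)=\ip{z_c}{h_c(\omega)}$ and $\Lambda_r=\max_\omega|H_r|^2$. By Eq.~\eqref{eq:S}, $\sum_r\Delta_r\le X+\sum_r\Lambda_r$. Here $X\sim\chi^2_C$ is the squared projection of the noise onto the $u_c(\omega_0)$, and all $D+1$ terms are independent. For free amplitudes $\Delta\ge X$, so $X$ can be dropped from the bound on $T$.

If $\Lambda_r>x$, then $|H_r|$ either starts above $\sqrt x$ or crosses this level upwards. Since $h_c\perp h_c'$, the vectors $H_r(\omega)$ and $H_r'(\omega)$ are independent. By Rice's formula the mean rate of upcrossings is therefore at most the density of $|H_r|$ at $\sqrt x$ times $\max_{c\in r}|h_c'|/\sqrt{2\pi}$. The integral of this rate is at most $2\mathcal N_rf_{\chi^2}(x,C_r+1)$, where $f_{\chi^2}$ is the $\chi^2$ density. For two or more degrees of freedom $2f_{\chi^2}\le\CL$, and hence
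\[
\Pr(\Lambda_r>x)\le\CL(x,C_r)+\mathcal N_r\CL(x,C_r+1).
\]
Inequalities between tails of positive measures are preserved under convolution, which gives Eq.~\eqref{eq:finite}. \hfill$\Box$

This bound contains $D$ trial factors, because it ignores the scan performed by the global fit. We now turn to that scan.

\subsection{The fit at a wrong frequency}

Assume (S) and let $R=n^{5/\nu}$. We call $\omega$ {\it near} if $|\omega-\omega_0|\le R$ and {\it far} if $|\omega-\omega_0|\ge R$. Oscillating parts separated by at least $R$ have overlap $O(n^{-5})$. Define
\[
W_c(\omega)=\ip{z_c}{v_c(\omega)},\qquad \xi=W(\omega_0),\qquad \zeta_c=\ip{z_c}{e_c},\qquad \lambda=\tfrac12(1-n^{-2}).
\]

\begin{lemma}\label{l:mom}
Let $X(\omega)$ be a differentiable centred Gaussian vector of fixed dimension on an interval of length $\ell$. Suppose that its covariance is at most $(1+Kn^{-5}){\bf 1}$ and that $\E|X'|^2\le K$. Then $\E\exp(\lambda\max|X|^2)\le n^K(1+\ell)$.
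\end{lemma}

The maximum of $e^{\lambda|X|^2}$ is at most its value at an end point plus $\int|X||X'|e^{\lambda|X|^2}d\omega$. We apply H\"older's inequality with exponent $1+n^{-2}/2$ for the exponential factor. Since
\[
2\lambda(1+n^{-2}/2)(1+Kn^{-5})\le1-n^{-2}/4 ,
\]
the norm of this factor is at most $n^K$. The conjugate exponent is $O(n^2)$, and so is the corresponding norm of $|X||X'|$. \hfill$\Box$

\begin{lemma}\label{l:range}
(a) With probability tending to one, $\max|W|\le n+K\ln n/n$ and $\max_{\rm near}S_r^2\le K\ln n$ for all $r$.

(b) For each fixed $\tau$ there is a $K$ such that, with probability at least $1-L^{-\tau}$,
\[
\max_{\rm far}\,b\cdot W(\omega)\ge(n-K\ln n/n)\,|b|\qquad\text{for all }b\in\R^C .
\]
\end{lemma}

Part (a) follows from Lemma~\ref{l:mom} and Markov's inequality. In the same way $\max|W|\le Kn$, except with probability $L^{-\tau}/2$. For (b) it is therefore enough to treat a net of unit vectors $b$ with mesh $n^{-2}$, which has at most $n^K$ elements.

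Choose $J\ge L/(2R)$ far frequencies spaced by $R$. At these points the variables $b\cdot W$ have variance $1+O(L^{-\nu})$ and correlations at most $\eta=Kn^{-5}$. Slepian's inequality~\cite{Slepian} states that raising the correlations of standard normal variables makes their maximum stochastically smaller. After standardising, our maximum thus dominates $\sqrt\eta\,Z_0+\sqrt{1-\eta}\max_{1\le j\le J}Z_j$. Now $\Pr(\sqrt\eta\,Z_0<-1/n)\le e^{-n^3/K}$, and for large $K$
\[
\Pr\Big(\max_jZ_j\le n-K\ln n/n\Big)\le\exp\big[-J\bar\Phi(n-K\ln n/n)\big]\le e^{-n^3}.
\]
A union bound over the net completes the proof. \hfill$\Box$

For far $\omega$, Eq.~\eqref{eq:G} and (S) give
\begin{equation}\label{eq:far}
G(b,\omega)=2b\cdot W(\omega)-|b|^2-|a|^2-2a\cdot\xi+|\zeta|^2-V(b)+O\big(n^{-5}(|a|^2+|b|^2)\big),
\end{equation}
where
\[
V(b)=\sum_c\big[\zeta_c-\sqrt{\gamma_c}\,(b_c-a_c)\big]^2 .
\]
The same formula holds for each $G_r$, with the sums restricted to data set $r$. If $|\zeta|$, $|\xi|$ and $|W(\omega)|$ are $O(n)$, a non-negative gain requires the amplitudes $a$ and $b$ involved to be $O(n)$. The error term is then $o(1)$.

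Let
\[
\Psi(b)=2n|b|-|b|^2-|a|^2-2a\cdot\xi+|\zeta|^2-V(b),
\]
and define $\Psi_r$ likewise for data set $r$. The whole scan reduces to the $2C$ variables $\xi,\zeta$, which are asymptotically independent and standard normal.

\begin{propos}\label{p:approx}
Under (S), for every $\A$ and uniformly in the true values,
\begin{equation}\label{eq:approx}
T=\sum_r\Big[\max_{\A_r}\Psi_r\Big]_+-\Big[\max_{\A}\Psi\Big]_++O_P(\ln n).
\end{equation}
\end{propos}

By Eq.~\eqref{eq:S} and Lemma~\ref{l:range}(a), the best gain at near frequencies lies between $0$ and $K\ln n$ with probability tending to one. At far frequencies, Lemma~\ref{l:range} allows us to replace $\max_\omega b\cdot W$ by $n|b|$ in Eq.~\eqref{eq:far}. The error is $O(\ln n)$ for amplitudes of size $O(n)$, and for larger amplitudes both expressions are negative. This applies to each term of Eq.~\eqref{eq:dec}. \hfill$\Box$

\subsection{The trial factor}

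The following proposition is our main result.

\begin{propos}\label{p:main}
Assume (S), fix $\tau_1>0$, and let $0\le t\le\tau_1n^2$.

(a) If (M) holds, then
\begin{equation}\label{eq:main}
p^*(t)\le n^K\,L^{D-1}e^{-t/2}.
\end{equation}

(b) Suppose that the data sets $2,\dots,D$ have one channel each, and that for all $a_2,\dots,a_D\ge0$ the set $\A$ contains points with these amplitudes and arbitrarily large $|a_1|$. If $t\ge n^2\sum_{r\ge2}(1+\rho_r)$, then
\[
p^*(t)\ge n^{-K}L^{D-1}e^{-t/2}.
\]
\end{propos}

We start with (a), noting that $e^{-\lambda t}\le Ke^{-t/2}$ in the given range. Suppose first that some data set $r_0$ has its best fit at a near frequency. Then
\[
T\le\max_{\rm near}S_{r_0}^2+\sum_{r\ne r_0}\max S_r^2 .
\]
The terms are independent. By Lemma~\ref{l:mom} their sum exceeds $t$ with probability at most $n^KRL^{D-1}e^{-\lambda t}$, which is of the required size.

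It remains to treat the case in which all individual best fits are far. Put
\[
M_r=\max\Big\{n,\ \max_{\rm far}|W_r|\Big\},\qquad Q=|\zeta|^2+|\xi|^2+\sum_rM_r^2 .
\]
We apply Lemma~\ref{l:mom} to $(\zeta_r,\xi_r,W_r)$ on the far intervals and use $e^{\lambda n^2}\le L$. By independence of the data sets,
\begin{equation}\label{eq:Qmom}
\E\,e^{\lambda Q}\le n^KL^D .
\end{equation}
Discarding events of probability $O(L^{-\tau_1})$, we may therefore assume that $Q\le Kn^2$ and that the conclusion of Lemma~\ref{l:range}(b) holds. We claim that then
\begin{equation}\label{eq:pay}
T\le Q-n^2+K\ln n .
\end{equation}
Since $e^{-n^2/2}=1/L$, this claim and Eq.~\eqref{eq:Qmom} prove Eq.~\eqref{eq:main}.

Let $b\in\prod_r\A_r$ collect the individual best-fit amplitudes. All gains are non-negative, so $|a|,|b|\le Kn$, and Eq.~\eqref{eq:far} gives
\begin{equation}\label{eq:ind}
\sum_r\Delta_r\le Q-|a+\xi|^2-V(b)-\sum_r(M_r-|b_r|)^2+o(1).
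\end{equation}
If $|a+\xi|\ge n$, the claim follows from $\Delta\ge0$.

If $|a+\xi|<n$, we let the global fit move to a far frequency. For any $b'\in\A$ with $|b'|\le Kn$, Lemma~\ref{l:range}(b) gives
\[
\Delta\ge|\zeta|^2+|\xi|^2-|a+\xi|^2-V(b')+n^2-(n-|b'|)^2-K\ln n .
\]
Subtracting this from Eq.~\eqref{eq:ind}, we see that it suffices to find $b'$ with
\begin{equation}\label{eq:need}
V(b')+(n-|b'|)^2\le|\zeta|^2+|\xi|^2+V(b)+\sum_r(M_r-|b_r|)^2 .
\end{equation}
If $|a|\ge n$, take $b'=a$. Then $V(b')=|\zeta|^2$ and $0\le|a|-n\le|\xi|$, as required. If $|a|<n$, follow the path from (M) until its norm reaches $n$ or the path ends, and call that point $b'$. Each term of $V$ is non-negative and convex in one coordinate, so
\[
V(b')\le V(a)+V(b)=|\zeta|^2+V(b).
\]
Moreover, either $|b'|=n$, or $|b_r|\le|b'|<n$ for some $r$. In the latter case $0<n-|b'|\le M_r-|b_r|$. Thus Eq.~\eqref{eq:need} holds, and (a) is proved.

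For (b), fix $L$, the noise and $a_2,\dots,a_D$, and let $|a_1|\to\infty$. By Eq.~\eqref{eq:S} the prediction at the global best fit stays within a bounded distance of $\mu$. Templates at different frequencies are not parallel, so the best-fit frequency tends to $\omega_0$. We drop the non-negative contribution of data set~1 to $T$. Fatou's lemma then gives
\begin{equation}\label{eq:pin}
p^*(t)\ge\Pr\Big(\sum_{r\ge2}T_r>t\Big),\qquad T_r=\min_{b\in\R}\chi^2_r(b,\omega_0)-\chi^2_{r,\min}.
\end{equation}
Write $t=\sum_{r\ge2}t_r$ with $t_r\ge(1+\rho_r)n^2$. By independence it is enough to choose each $a_r\ge0$ so that $\Pr(T_r>t_r)\ge n^{-K}Le^{-t_r/2}$.

We omit the index $r$ and take $\omega_0$ at the left end of the scan. Let $Y(\omega)=\ip{y}{u(\omega)}/|u(\omega)|$ and $\sigma^2=1-\rho^2$. Then $T_r\ge Y(\omega)_+^2-Y(\omega_0)^2$ for every $\omega$. Choose $a$ so that $\E\,Y(\omega_0)=\rho\sqrt t/\sigma$. With probability at least $1/(Kn)$, $Y(\omega_0)$ lies within $1/n$ of this mean.

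Take $J$ far frequencies $\omega_j$ spaced by $R$, with $L/(2R)\le J\le L/R$. At these points
\[
Y(\omega_j)=\big[\rho+O(n^{-5})\big]Y(\omega_0)+\big[\sigma+O(n^{-5})\big]H(\omega_j),
\]
and $H$ is independent of $Y(\omega_0)$. On the above event, $T_r>t$ as soon as some $H(\omega_j)$ exceeds $x=\sqrt t+K/n$. The $H(\omega_j)$ are standard normal with correlations at most $\eta=\rho/(1+\rho)+Kn^{-5}$. By Slepian's inequality,
\[
\Pr\Big(\max_jH(\omega_j)>x\Big)\ge\bar\Phi(\sqrt\eta\,x)\,\Pr\Big(\max_jZ_j>\sqrt{1-\eta}\,x\Big).
\]
Since $(1-\eta)x^2\ge n^2-o(1)$, the number $J\bar\Phi(\sqrt{1-\eta}\,x)$ is at most one. The last probability is therefore at least half of this number. The product is at least $n^{-K}Le^{-t/2}$. \hfill$\Box$

\subsection{The least favourable distribution}

In this subsection each data set has one channel, the amplitudes are free, and all $\gamma_c$ equal $\gamma$. By symmetry we may take $a_r\ge0$, and we put $x=a/n$. The maximisation in Eq.~\eqref{eq:approx} is now elementary:
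\begin{equation}\label{eq:expl}
\max\Psi=\frac{\big(n+|\gamma a+\sqrt\gamma\,\zeta|\big)^2}{1+\gamma}-(1+\gamma)|a|^2-2a\cdot(\xi+\sqrt\gamma\,\zeta).
\end{equation}
It follows that $T=n^2\tau(x)+O_P(n)$, where
\begin{equation}\label{eq:tau}
\tau(x)=\sum_rg(x_r)_+-g(|x|)_+ ,\qquad g(s)=1-\rho+2\rho s-(1+\rho)s^2 .
\end{equation}
For $s\ge0$ the function $g$ is positive exactly when $s<1$, and its maximum is $1/(1+\rho)$.

For $\rho=0$ we normalise $|v_r|=1$ and assume the usual limit for a single scan:
\begin{equation}\label{eq:gum}
\max_\omega W_r^2-2\ln\ell_r\ \longrightarrow\ 2\mathcal G_r\quad\text{in distribution.}
\end{equation}
Here $\ell_r$ is a constant multiple of $L$, and $\Pr(\mathcal G_r\le s)=\exp(-e^{-s})$. This limit holds with $\ell_r=|v_r'|L/\pi$ if $W_r$ is a fixed differentiable stationary process whose correlation at separation $s$ is $o(1/\ln s)$; see Chapters 8 and 11 of Ref.~\cite{LLR}.

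\begin{propos}\label{p:limit}
Assume (S), and let $q\in\R$.

(a) Let $\rho>0$ and $\beta\equiv\rho(\sqrt D-1)<1$, and put $\tau^*=(D-1)(1-\rho)+2\beta$. Then
\begin{equation}
\lim_{L\to\infty}p^*(\tau^*n^2+2nq)=\sup_{\delta\in\R}\Pr\Big[\beta\delta+\frac{\beta}{\sqrt\gamma}Z_1-(\delta+Z_2)_+>q\Big].
\end{equation}
The probability for a given $\delta$ is approached for $a_r=(n+\delta)/\sqrt D$.

(b) Let $\rho=0$, assume Eq.~\eqref{eq:gum}, and let $\ell_1$ be the smallest $\ell_r$. Then
\begin{equation}\label{eq:lim0}
\lim_{L\to\infty}p^*\Big(2\sum_{r\ge2}\ln\ell_r+q\Big)=\Pr\Big[2\sum_{r\ge2}\mathcal G_r-\chi^2_{D-1}>q\Big],
\end{equation}
with all variables independent. The limit is approached when data set 1 has a very strong signal and the others have none.
\end{propos}

For (a) we first maximise $\tau(x)$. If some $x_r\ge1$, then $\tau(x)\le(D-1)/(1+\rho)$, which is smaller than $\tau^*$ for $\beta<2$. Otherwise $\sum_rx_r\le\sqrt D\,|x|$ gives
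\[
\tau(x)\le D(1-\rho)+2\rho\sqrt D\,|x|-(1+\rho)|x|^2-g(|x|)_+ ,
\]
with equality exactly when all $x_r$ are equal. The right-hand side rises with slope $2\beta$ to the value $\tau^*$ at $|x|=1$. Beyond that point its slope is at most $2(\beta-1)<0$.

True values with $n[\tau^*-\tau(x)]\to\infty$ give a vanishing probability. We may therefore restrict to sequences with $x_r\to D^{-1/2}$ and $|x|=1+\delta/n$, where $\delta$ converges. Let $Z_1=\sum_r\zeta_r/\sqrt D$ and $Z_2=\sum_r\xi_r/\sqrt D$, which are asymptotically independent and standard normal. Expanding Eq.~\eqref{eq:expl} for the individual fits and for the global fit, we find
\begin{align*}
\sum_r\Delta_r&\le\tau^*n^2+2n\big[(\beta-1)\delta+\beta\gamma^{-1/2}Z_1-Z_2\big]+o_P(n),\\
\Delta&=2n\,(-\delta-Z_2)_++o_P(n).
\end{align*}
The first line is an equality for equal amplitudes. Subtraction proves (a).

For (b), take any sequence of true values along which each $x_r$ converges in $[0,\infty]$. If two of the limits are at least one, Eq.~\eqref{eq:tau} gives $T\le(D-2)n^2+o_P(n^2)$, and the probability vanishes. Otherwise there is an $r_0$ such that $\lim x_r<1$ for all $r\ne r_0$. Let $\omega_1$ be the best-fit frequency of data set $r_0$. Evaluating the global fit there gives
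\[
T\le\sum_{r\ne r_0}\Big[\max_\omega Y_r(\omega)^2-Y_r(\omega_1)^2\Big],\qquad Y_r(\omega)=\ip{y_r}{v_r(\omega)} .
\]
We condition on data set $r_0$, which fixes $\omega_1$. The following estimates are uniform in $\omega_1$.

The process $\tilde W_r(\omega)=W_r(\omega)-\ip{v_r(\omega)}{v_r(\omega_1)}W_r(\omega_1)$ is independent of $W_r(\omega_1)$. Within distance $R$ of $\omega_0$ or $\omega_1$, all of $|Y_r|$, $|W_r|$ and $|\tilde W_r|$ are at most $x_rn+o_P(n)$. Elsewhere the three processes differ by $o_P(1/n)$. By Eq.~\eqref{eq:gum} their maxima lie in the latter region, and
\[
\max Y_r^2=\max\tilde W_r^2+o_P(1)=\max W_r^2+o_P(1).
\]
Finally, $Y_r(\omega_1)$ equals $W_r(\omega_1)$ plus a constant. Its square is thus independent of $\tilde W_r$ and stochastically at least $\chi^2_1$. Together with $\sum_{r\ne r_0}\ln\ell_r\le\sum_{r\ge2}\ln\ell_r$, this proves the upper bound in Eq.~\eqref{eq:lim0}. The lower bound follows from Eq.~\eqref{eq:pin} with $a_2=\dots=a_D=0$, using the same argument with $\omega_1=\omega_0$. \hfill$\Box$

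\section{Examples and discussion}
\label{sec:ex}

\subsection{Oscillation signals}
\label{sec:osc}

Let $\omega=\Delta m^2$, and let $s$ be the baseline divided by four times the energy. Suppose that the statistical weight of a channel is distributed in $s$ with a density $f$ of bounded variation and finite fourth moment. For unbinned data and $\omega\in[L,2L]$ we take
\[
u(\omega)=2\sqrt{2f}\,\sin^2\omega s=\sqrt2\,e+v(\omega),\qquad e=\sqrt f,\quad v(\omega)=-\sqrt{2f}\cos2\omega s .
\]
With $F(k)=\int f(s)\cos ks\,ds=O(1/|k|)$ one has
\[
\ip{v(\omega)}{v(\omega')}=F(2\omega-2\omega')+F(2\omega+2\omega'),\qquad \ip{e}{v(\omega)}=-\sqrt2F(2\omega).
\]
The derivatives $u'$ and $u''$ are bounded, so only the bound on $h'$ in (S) remains to be checked. By the Riemann--Lebesgue lemma, $|u'|^2\to4\int s^2f\,ds$ and $\ip{u}{u'}\to0$. On a small fixed neighbourhood of $\omega_0$, the vector $\Pi u(\omega)/(\omega-\omega_0)$ therefore has norm bounded from below and a bounded derivative. Outside this neighbourhood the same is true of $\Pi u(\omega)$, because $|F|$ stays away from one. Hence (S) holds with $\gamma=2$ and $\rho=2/3$.

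Proposition~\ref{p:limit}(a) now applies for $D\le6$. For two experiments with free amplitudes,
\[
\frac{T}{2\ln L}\to\frac13\quad\text{without signal},\qquad
\frac{T}{2\ln L}\to\frac{4\sqrt2-3}{3}\quad\text{for }a_1=a_2=\frac n{\sqrt2}.
\]
In the second case each experiment sees the averaged effect of the oscillations but cannot locate their frequency. It attaches the signal to its own largest fluctuation. The combination is just strong enough to find the true frequency, and so it disagrees with both.

\subsection{Appearance versus disappearance}
\label{sec:31}

In the (3+1) model, let data set 1 contain the $\nu_e$ and $\nu_\mu$ disappearance channels and data set 2 the appearance channel. For small mixing,
\[
\A=\{(a_e,a_\mu,a_{\rm app}):\ a_e,a_\mu\ge0,\ a_{\rm app}=\kappa\,a_ea_\mu\},
\]
where $\kappa>0$ depends on the exposures. We verify (M). If $a_{\rm app}\ge b_{\rm app}$, the constant path suffices. Otherwise we raise $a_e$ and $a_\mu$ to $\max(a_e,b_e)$ and $\max(a_\mu,b_\mu)$, and stop early if $a_{\rm app}$ reaches $b_{\rm app}$. The final norm is at least $|b_1|$ or $b_{\rm app}$. The hypothesis of Proposition~\ref{p:main}(b) holds as well, with $a_e\to\infty$ at fixed $a_ea_\mu$. Thus, for every $\kappa$,
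\begin{equation}
p^*(t)=L\,e^{-t/2}\,(\ln L)^{O(1)}\qquad\text{for }\tfrac{10}{3}\ln L\le t\le K\ln L .
\end{equation}

At $a=0$, each of the three maxima in Proposition~\ref{p:approx} is $n^2/3+O_P(n)$, so $T/\ln L\to2/3$. With a strong disappearance signal and $a_{\rm app}=2n/5$, only the appearance term is positive, and $T/\ln L\to6/5$. A critical value taken from pseudo-data without signal, at any fixed confidence level, therefore rejects this correct model with probability tending to one. The same is true of any fixed $\chi^2$ critical value.

\subsection{Optimality of the recalibrated PG}

One may ask whether another statistic could avoid the trial factors. For shape-only analyses it cannot. Let each data set have its own true values $(a_r,\omega_r)$, and measure the true tension by the value $T_0$ of $T$ on noiseless data.

\begin{propos}\label{p:opt}
Assume (S) with $\gamma=0$, $|v_r|=1$, one channel per data set and free amplitudes. Let $0<\epsilon<1$.

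(a) The test which rejects for $T>(1+\epsilon/2)(D-1)n^2$ has size tending to zero. Its power tends to one uniformly over $T_0\ge(1+\epsilon)(D-1)n^2$.

(b) Every test of size at most $\alpha$ has power at most $\alpha+o(1)$ at some configuration with $T_0\ge(1-\epsilon)(D-1)n^2$.
\end{propos}

The size in (a) follows from Proposition~\ref{p:main}. For the power we use $T\ge-\max G$, with each gain now measured from the true values of its own data set. For $\omega$ within distance $R$ of some $\omega_r$, Eq.~\eqref{eq:S} and Lemma~\ref{l:mom} give $-G\ge d^2-o_P(n)\,d$, where $d^2=|m-\mu|^2\ge T_0$. For all other $\omega$, Eq.~\eqref{eq:far} and Lemma~\ref{l:range}(a) give
\[
-G\ge[1-o_P(1)]\,|a|^2-[1+o_P(1)]\,n^2 .
\]
Fitting the strongest data set exactly shows that $T_0\le(1-1/D)|a|^2$, so $|a|^2\ge(1+\epsilon)Dn^2$. Both lower bounds exceed the critical value with probability tending to one.

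For (b) we use the standard truncated second moment method~\cite{IS}. Let all amplitudes equal $a=xn$, with $x^2=1-\epsilon/2$. Draw the $\omega_r$ independently from a grid of $J\simeq L/(3R)$ points spaced by $3R$. With probability tending to one they are distinct, and then $T_0\ge(D-1)a^2-o(1)$.

Relative to the absence of a signal, each data set has the likelihood ratio $J^{-1}\sum_j\exp(aW_j-a^2/2)$, where $W_j$ are the values of $W_r$ on the grid. Let $U$ be this average with the terms $W_j>a+\epsilon n/8$ removed. Then $\E\,U=1-\bar\Phi(\epsilon n/8)\to1$, and
\[
\E\,U^2\le J^{-1}L^{x^2+\epsilon/4}+\exp(Ka^2n^{-5})\to1 .
\]
Hence the likelihood ratio tends to one in mean. The mixture of alternatives thus approaches the distribution without signal in total variation. That distribution belongs to the hypothesis of compatibility, so the average power is at most $\alpha+o(1)$. \hfill$\Box$

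\subsection{General remarks}

({\it a}) For $D=2$ and large $q$, the limit in Eq.~\eqref{eq:lim0} corresponds to $p^*(t)\approx\ell_2\,e^{-t/2}/\sqrt2$. For $\ell_2=20$ and $t=25$ this gives $5\times10^{-5}$, compared with the nominal $\CL(25,1)=6\times10^{-7}$. These numbers only illustrate the limit formula. Convergence in $L$ can be slow, and we do not re-evaluate any published tension.

({\it b}) The restriction to resolved oscillations is essential for Eq.~\eqref{eq:main}. Suppose that the scan also contains the fully averaged template $\sqrt\gamma\,e$, and that this is the truth, with free amplitudes $a_r=n$. Eq.~\eqref{eq:far} then holds without the terms $-|a|^2-2a\cdot\xi$. The proof of Proposition~\ref{p:approx} gives
\[
T/n^2\to D-1+\min\{1,\rho(\sqrt D-1)^2\},
\]
which exceeds $D-1$ for $\rho>0$. Scans reaching into the damped region should therefore use Proposition~\ref{p:finite}, or the construction in the next remark.

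({\it c}) The conditioning idea of Ref.~\cite{KSZ} gives a valid simulation for any $L$ and $\A$. At fixed $\omega_0$, the projections $\ip{y_c}{u_c(\omega_0)}$ are sufficient for the amplitudes. One keeps them at their observed values, regenerates the orthogonal noise, and computes the conditional $p$-value of $T$. The supremum over $\omega_0$ is a valid $p$-value, and no scan over the amplitudes is needed.

\section{Normalisation uncertainties}
\label{sec:norm}

A disappearance channel usually has an uncertain overall normalisation. In the Gaussian approximation this changes the covariance to ${\bf 1}+\sigma_{\rm th}^2\,ee^T$, where $\sigma_{\rm th}$ is the normalisation error in units of the statistical error on the total rate. Dividing out this covariance rescales the direction $e$ by $(1+\sigma_{\rm th}^2)^{-1/2}$ and changes $v$ only by $O(1/L)$. The verification of (S) in Sec.~\ref{sec:osc} goes through, now with
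\[
\rho=\frac{2}{3+\sigma_{\rm th}^2}.
\]
As long as these errors are independent between channels, they do not affect the trial factor $L^{D-1}$.

They do affect the error made by calibrating without signal. For two such experiments with free amplitudes and equal $\sigma_{\rm th}$, Eq.~\eqref{eq:tau} and Proposition~\ref{p:limit} show that the ratio of the correct critical value to the one without signal tends to
\[
\frac{\tau^*}{1-\rho}=1+\frac{4(\sqrt2-1)}{1+\sigma_{\rm th}^2}.
\]
The discrepancy is largest when the normalisation is best known. A free normalisation corresponds to the shape-only case $\rho=0$.

\section{Conclusions}
\label{sec:concl}

We have derived the distribution of the PG statistic when the data sets share a scanned parameter. For Gaussian errors and resolved frequencies, the $p$-value carries the trial factors of all data sets but one. The upper bound holds for all signal strengths, and it is attained in the tail up to powers of $\ln L$. Both statements apply to the nonlinear relation between appearance and disappearance in the (3+1) model.

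For free amplitudes we have also found the least favourable limit distribution. For up to six oscillation experiments it occurs at the combined detection threshold. For shape-only analyses it occurs when a single experiment sees a strong signal, and in that case the recalibrated PG reaches the best possible worst-case sensitivity. Unlike a discovery test, a test of compatibility cannot in general be calibrated on pseudo-data without signal.

\begin{thebibliography}{99}

\bibitem{MS} M.~Maltoni and T.~Schwetz, Phys.\ Rev.\ D {\bf 68} (2003) 033020 [arXiv:hep-ph/0304176].

\bibitem{Dentler} M.~Dentler {\it et al.}, JHEP {\bf 08} (2018) 010 [arXiv:1803.10661].

\bibitem{Davies} R.B.~Davies, Biometrika {\bf 64} (1977) 247; Biometrika {\bf 74} (1987) 33.

\bibitem{GV} E.~Gross and O.~Vitells, Eur.\ Phys.\ J.\ C {\bf 70} (2010) 525.

\bibitem{CHS} P.~Coloma, P.~Huber and T.~Schwetz, Eur.\ Phys.\ J.\ C {\bf 81} (2021) 2.

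\bibitem{Hardin} J.M.~Hardin, {\it Wilks's Theorem, Global Fits, and Neutrino Oscillations}, arXiv:2211.06347.

\bibitem{Woodward} J.P.~Woodward, J.~Villarreal, J.M.~Hardin, A.~Schneider and J.M.~Conrad, arXiv:2603.15322.

\bibitem{CLMS} P.~Coloma, Y.-F.~Li, M.~Maltoni and T.~Schwetz, {\it Testing the statistical compatibility of data sets with a common prior}, arXiv:2610.28681.

\bibitem{KSZ} M.~Knowles, D.~Siegmund and H.~Zhang, {\it Confidence regions in semilinear regression}, Biometrika {\bf 78} (1991) 15.

\bibitem{Slepian} D.~Slepian, Bell Syst.\ Tech.\ J.\ {\bf 41} (1962) 463.

\bibitem{LLR} M.R.~Leadbetter, G.~Lindgren and H.~Rootz\'en, {\it Extremes and Related Properties of Random Sequences and Processes}, Springer, New York 1983.

\bibitem{IS} Yu.I.~Ingster and I.A.~Suslina, {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, New York 2003.

\end{thebibliography}
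\end{document}
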